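# Scanning many dependent instruments for nonrandom missing data: near-minimax estimation under total positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be learned about nonrandom missingness from many ordered instruments when nothing is assumed about the smoothness or sparsity of the outcome regression. The setting is the exponential tilting model with a bounded outcome, a categorical auxiliary variable and $d$ continuous instruments. Among nonrespondents, the instruments are affiliated (multivariate totally positive), the outcome increases stochastically with them, and they explain a fixed amount of its variance. Their dependence is unknown and may be arbitrarily strong. We show that one threshold per instrument, found by a scan of nearly linear cost, suffices to estimate the tilting parameter and the mean with error of order $(d\log d/n)^{1/2}$. This rate is minimax up to factors logarithmic in $n$ and $d$. If affiliation is weakened to association, the required sample size rises from at most order $d\log d$ to at least order $d^2/\log^2 d$. The main tool is a new correlation inequality of Talagrand's type that holds for affiliated densities without any mixing condition.

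## 1 Introduction

When the chance of observing an outcome depends on its value, the observed data do not in general identify its mean. A nonresponse instrument, which predicts the outcome but has no direct effect on response, can restore identification (D'Haultfœuille, 2010; Wang *et al.*, 2014). Surveys often record many candidates of this kind. Since they all measure something related to the outcome, they are usually dependent.

Let $y$ be the outcome and $\delta$ its response indicator. Let $x=(u,z)$ be always observed, where $u$ is an auxiliary variable and $z=(z_1,\dots,z_d)$ holds the instruments. The exponential tilting model (Kim & Yu, 2011; Shao & Wang, 2016) is
$$
\mathrm{pr}(\delta=1\mid y,x)=[1+\exp\{g(u)+\gamma_0y\}]^{-1},\tag{1}
$$
with $g$ unknown. The targets are $\gamma_0$ and $\mu=E(y)$.

Shao & Wang (2016) used a discrete instrument. Ganguli & Todem (2021) argued that a continuous instrument should be exploited through its order, by scanning its dichotomizations. They suggested that several instruments could be scanned jointly, at a heavy computational cost, but gave no theory for that case. The efficiency theory of Ai *et al.* (2020), Morikawa & Kim (2021) and Li *et al.* (2022) keeps the dimension fixed, while Zhao *et al.* (2021) rely on a few linear indices. These results leave open whether order alone makes many instruments usable.

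We express order through affiliation. Call $z$ *affiliated* if it has a density $p$, positive on a product of open intervals and zero elsewhere, such that
$$
p(z\vee z')\,p(z\wedge z')\ge p(z)\,p(z'),
$$
where the maximum and minimum are coordinatewise (Karlin & Rinott, 1980; Milgrom & Weber, 1982). This covers Gaussian copulas with nonnegative partial correlations, as well as conditionally independent proxies of a latent trait with monotone likelihood ratios. It also suits model (1), because reweighting by a function of $y$ preserves the same inequality for the joint density of $(y,z)$.

For independent fair bits, every balanced increasing Boolean function has correlation at least of order $d^{-1/2}$ with their sum; see Blum *et al.* (1998) and O'Donnell & Wimmer (2013) for the associated learning theory. For affiliated bits, Graham & Grimmett (2006) and Duminil-Copin *et al.* (2019) bound the covariance with the sum from below. The standard deviation of the sum, however, can be of order $d$. Those bounds then guarantee a correlation of only about $1/d$, and hence a sample size of about $d^2$.

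This paper shows that affiliated dependence, however strong, costs only logarithmic factors. We first prove a correlation inequality for affiliated densities. It implies that there are thresholds, determined by the law of $z$ alone, whose exceedance count has correlation at least of order $(d\log d)^{-1/2}$ with every balanced increasing event. A scan finds these thresholds from order $d\log d$ observations.

We apply this to model (1) with bounded $y$ and bounded parameters, categorical $u$, and an outcome that increases stochastically with jointly relevant instruments. The resulting estimators are minimax up to logarithms. We also prove that the rate is unattainable under association, the usual weaker notion of positive dependence. The conditions are listed in the Appendix, and all proofs are in the Supplementary Material.

## 2 The scanning method

Throughout, $d\ge2$, $\ell=\log(ed)$, and *increasing* means nondecreasing in every coordinate. For thresholds $\xi_j$, write
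$$
b_j=I\{z_j>\xi_j\},\qquad h=\sum_{j=1}^d b_j .
$$
Dichotomizing at the medians can fail badly. If $y$ depends only on $z_1$, and the other instruments are near copies of one irrelevant variable, the correlation between $y$ and $h$ is of order $1/d$. We therefore start every threshold in the upper tail. We lower it until the instrument's contribution $\mathrm{cov}(b_j,h)$ to $\mathrm{var}(h)$ reaches order $\ell$, or until the threshold reaches the median.

**The scan.** Suppose $m$ independent copies of $z$ are given. Put $R=\lceil\log_2d\rceil$ and $p_r=2^{r-R-1}$ for $r=0,\dots,R$. From half of the copies, compute the empirical upper $p_r$ quantile $\xi_{jr}$ of $z_j$, and let $b_{jr}=I\{z_j>\xi_{jr}\}$. Arrange the other half into $R$ equal batches of pairs, discarding leftovers. If $m$ is too small for this, choose the thresholds arbitrarily.

Initially every instrument is active and has level $r_j=0$. For $r=0,\dots,R-1$:

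1. Let $h_r=\sum_jb_{jr_j}$ be the current count.
2. For each active $j$, estimate $\mathrm{cov}(b_{jr},h_r)$ by averaging $\{b_{jr}(z)-b_{jr}(z')\}\{h_r(z)-h_r(z')\}/2$ over the pairs $(z,z')$ in a fresh batch.
3. If the estimate exceeds $2\ell$, freeze $j$ permanently. Otherwise set $r_j=r+1$.

The output is the count $h=h_R$ at the final levels. The cost is $O(md\log m)$, and the outcome is never used.

**Estimation.** Split the $n$ independent observations into halves. Within each stratum of $u$, apply the scan to the nonrespondents of the first half. This defines $h(x)$. In the second half, pair consecutive units within each stratum. For a pair $(i,i')$, let $H_{ii'}=h(x_i)-h(x_{i'})$ and
$$
M_{ii'}(\gamma)=\delta_i(1-\delta_{i'})e^{\gamma y_i}-\delta_{i'}(1-\delta_i)e^{\gamma y_{i'}}.
$$
Pairing removes $g$, as differencing removes a multiplicative effect in panel data (Chamberlain, 1992). With sums taken over pairs, define
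$$
S(\gamma)=\sum H_{ii'}M_{ii'}(\gamma).
$$
Let $\hat\gamma$ minimize $|S(\gamma)|$ over the parameter space $[-B,B]$. Inverting the statistic in the manner of Anderson & Rubin (1949) gives
$$
\mathcal C_\alpha=\Big\{\gamma\in[-B,B]:S(\gamma)^2\le2e^{2B}\log(2/\alpha)\sum H_{ii'}^2\Big\}.
$$

Finally, let $\hat m_u(\gamma)$ be the average of the observed outcomes in stratum $u$ with weights $e^{\gamma y_i}$, set to zero if there are none. The mean is estimated by $\hat\mu=\hat\mu(\hat\gamma)$, where
$$
\hat\mu(\gamma)=\frac1n\sum_{i=1}^n\{\delta_iy_i+(1-\delta_i)\hat m_{u_i}(\gamma)\}.
$$

## 3 Theory

Raising a threshold can reduce the noise in $h$, but it might also remove the signal. The first theorem rules this out. Roughly, it says that an increasing function correlated with every instrument must also be correlated with the outcome.

**Theorem 1.** *Let $z$ be affiliated, and fix thresholds with $0<E(b_j)<1$. Let $f(z)$ be increasing with values in $[0,1]$. There are weights $\lambda_j\ge0$ satisfying*
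$$
\lambda_j\le\frac{\mathrm{cov}(f,b_j)}{\mathrm{var}(b_j)},\qquad
\mathrm{var}(f)-\mathrm{cov}(f,h)\le\sum_j\lambda_j\le\mathrm{var}(f),\tag{2}
$$
*such that every increasing $\phi(z)$ with values in $[0,1]$ obeys*
$$
\mathrm{cov}(f,\phi)\ge\frac{A}{7\log(e/A)},\qquad A=\sum_j\lambda_j\,\mathrm{cov}(b_j,\phi).\tag{3}
$$
*The bound is read as zero when $A=0$.*

The form of (3) comes from Talagrand's (1996) inequality for independent bits. Weights that apportion the variance of $f$ appear in the conjectures discussed by Friedgut *et al.* (2018). The extensions of Keller *et al.* (2014) and De *et al.* (2020) concern Gaussian and other product spaces, and the influence inequalities of Koehler *et al.* (2023) require mixing. We know of no earlier bound of this kind under affiliation alone.

**Theorem 2.** *Let $z$ be affiliated, and let $h$ be the output of the scan on $m$ copies. For absolute constants $c,C>0$, the following holds with probability at least $1-Cd\ell e^{-cm/d}$. Simultaneously for all increasing $f$ with values in $[0,1]$ and variance $v>0$,*
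$$
\mathrm{var}(h)\le40\,d\ell,\qquad
\mathrm{cov}(f,h)\ge\frac{v}{35\log(14/v)}.\tag{4}
$$
*Here moments refer to a new copy of $z$, with the thresholds held fixed.*

Thus a single count is a relevant instrument for every increasing outcome regression. This leads to the main statistical result.

**Theorem 3.** *Let $0<\alpha<1$.*

*(i) Under Condition 1, $\mathrm{pr}(\gamma_0\in\mathcal C_\alpha)\ge1-\alpha$ for all $n$ and $d$.*

*(ii) Under Conditions 1–3, there is a constant $C$ depending only on $B$ and $\alpha$ such that, for all $n,d\ge2$, with probability at least $1-\alpha$,*
$$
|\hat\gamma-\gamma_0|+|\hat\mu-\mu|+\mathrm{diam}(\mathcal C_\alpha)\le C\Big(\frac{d\log d}{n}\Big)^{1/2}.
$$

A vector is *associated* if any two bounded increasing functions of it have nonnegative covariance (Esary *et al.*, 1967). Affiliation implies association. The next theorem shows that Theorem 3 is nearly optimal, and that the two notions lead to different powers of $d$.

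**Theorem 4.** *Let $B\ge100$ and $n,d\ge2$. There is an absolute $c>0$ such that the following hold for every estimator of $\gamma_0$ and for every estimator of $\mu$.*

*(i) Under some law satisfying Conditions 1–3, with probability at least $1/3$ the error is at least*
$$
c\min\{1,\ n^{-1/2}\max(1,d^{1/2}/\log n)\}.
$$

*(ii) If Condition 2(a) is weakened to require only a positive density and association, the same holds with*
$$
c\min\{1,\ n^{-1/2}\max(1,d/\log n)\}.
$$

To reach a small fixed accuracy under affiliation, order $d\log d$ observations are therefore sufficient and order $d/\log^2d$ are necessary. Under association, order $d^2/\log^2d$ are necessary. Part (i) applies to joint scanning too, so in the worst case its extra cost can buy only logarithmic factors.

## 4 Discussion

If the outcome regression were known, using it in place of $h$ would give error of order $n^{-1/2}$, by the proof of Theorem 3. Theorems 3 and 4 identify the price of knowing only its direction. Up to logarithms it is $d^{1/2}$, whatever the strength of the affiliated dependence. Ordinal instruments with positive cell probabilities are covered after ties are broken with independent uniform noise.

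A logarithmic gap remains between the bounds. The results also require a bounded outcome, a categorical auxiliary variable and known directions of monotonicity. The method is designed for the worst case, and we claim neither semiparametric efficiency nor a normal limit. No numerical study is reported.

## Appendix

*Key regularity conditions*

The constant $B$ does not depend on $n$ or $d$. Write $P_u$ for the law of $(y,z)$ given $u$ and $\delta=0$, and use the subscript $u$ for its moments.

**Condition 1.** Model (1) holds with $0\le y\le1$, $|\gamma_0|\le B$ and $|g|\le B$. The variable $u$ takes finitely many values, each with probability at least $1/B$.

**Condition 2.** For every $u$: (a) $z$ is affiliated under $P_u$; (b) $P_u(y>s\mid z)$ is increasing in $z$ for every $s$.

**Condition 3.** For at least one $u$, $\mathrm{var}_u\{E_u(y\mid z)\}\ge1/B$.

Condition 2 holds if, among respondents in each stratum, $(y,z)$ has a positive density satisfying the affiliation inequality. Indeed, $P_u$ is that law reweighted by $e^{\gamma_0y}$. This sufficient condition involves only complete cases.

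# Supplementary Material

## Proofs of the technical results

We use three standard facts about affiliated densities and about positive affiliated mass functions on finite grids.

- **F1.** Bounded increasing functions have nonnegative covariance (Fortuin *et al.*, 1971; Karlin & Rinott, 1980).
- **F2.** Affiliation is preserved by conditioning on a box, by reweighting with positive functions of single coordinates, and by grouping each coordinate into finitely many intervals (Karlin & Rinott, 1980).
- **F3.** The conditional law on a box increases stochastically with each endpoint of the box (Milgrom & Weber, 1982, Theorem 5).

We also use the fact that stochastically ordered laws have a coordinatewise ordered coupling (Strassen, 1965).

### Two lemmas

The first lemma builds a coupling by revealing two laws gradually. This is a Poisson version of stochastic localization (Eldan, 2013), coupled monotonically in the spirit of Holley (1974). Eldan (2022) used a related pathwise approach to correlation inequalities for product measures.

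**Lemma 1.** *Let $P^1$ be a positive affiliated mass function on $\{0,1\}^d$, and let $P^0$ be a mass function with $P^0/P^1$ decreasing. Put $\epsilon_j=P^1(b_j=1)-P^0(b_j=1)$, and fix $w_1,\dots,w_d>0$. There is a coupling $X^0\le X^1$ of $P^0$ and $P^1$ such that, with $D=X^1-X^0$, all real functions $s_1,\dots,s_d$ satisfy*
$$
\Big[\sum_jw_j\,\mathrm{cov}\{s_j(X^1),D_j\}\Big]^2
\le6\sum_jE\{s_j(X^1)-s_j(X^0)\}^2\ \sum_kw_k^2\epsilon_k\log\frac1{\epsilon_k}.
$$

*Proof. Step 1: ordered tilts.* For $t\ge0$, count vectors $N^0\le N^1$ and $a\in\{0,1\}$, let
$$
Q^a(b)\propto P^a(b)\prod_j2^{N_j^ab_j}\exp(-w_j^2tb_j).
$$
Write $E^a$ and $\mathrm{cov}^a$ for moments under $Q^a$. Put
$$
m_j^a=E^ab_j,\qquad e_j=m_j^1-m_j^0,\qquad
G_{jk}=\mathrm{cov}^1(b_j,b_k)-\mathrm{cov}^0(b_j,b_k).
$$
By F2, $Q^1$ is affiliated. The ratio $Q^0/Q^1$ is decreasing. By F1, $Q^1$ therefore dominates $Q^0$ stochastically, also after both are conditioned on the same value of $b_j$. In particular $e_j\ge0$.

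We claim that
$$
|G_{jk}|\le e_k.\tag{5}
$$
For either choice of sign,
$$
m_k^a\pm\mathrm{cov}^a(b_j,b_k)=\omega^aE^a(b_k\mid b_j=1)+(1-\omega^a)E^a(b_k\mid b_j=0),
$$
where $\omega^a=m_j^a\pm m_j^a(1-m_j^a)$ and any undefined term has weight zero. We have $0\le\omega^0\le\omega^1\le1$. Each conditional mean increases with $a$, and for $a=1$ it increases with $b_j$. So the right side increases with $a$, which gives $e_k\pm G_{jk}\ge0$.

*Step 2: the coupling.* Start from $N^0=N^1=0$ and let $t$ run. In coordinate $k$, both counts increase by one at rate $w_k^2(1+m_k^0)$, and $N_k^1$ alone increases by one at rate $w_k^2e_k$. The rates are bounded, and $N^0\le N^1$ at all times.

The count $N_k^a$ jumps at total rate $w_k^2(1+m_k^a)$. At such a jump, for any function $s$, the mean $E^as$ changes by $\mathrm{cov}^a(s,b_k)/(1+m_k^a)$. Between jumps, its derivative is $-\sum_kw_k^2\mathrm{cov}^a(s,b_k)$. Hence $E^as$ is a bounded martingale in the joint filtration.

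The predictable quadratic variation of $m_j^a$ grows at rate at least $w_j^2\{m_j^a(1-m_j^a)\}^2/2$, so its limit lies in $\{0,1\}$. Thus $Q^a$ converges to a point mass at some $X^a$. The martingale property gives $X^a\sim P^a$. Moreover $e_j$ runs from $\epsilon_j$ to $D_j\in\{0,1\}$.

*Step 3: variation and covariation.* Let $J_{jk}=\mathrm{cov}^1(s_j,b_k)/(1+m_k^1)$. When $N_k^1$ jumps alone, the martingale $E^1s_j-E^0s_j$ jumps by $J_{jk}$. Keeping only these jumps in its quadratic variation gives
$$
E\int_0^\infty\sum_kw_k^2e_kJ_{jk}^2\,dt\le E\{s_j(X^1)-s_j(X^0)\}^2.\tag{6}
$$

Both kinds of jump in coordinate $k$ change $E^1s_j$ by $J_{jk}$. The corresponding changes in $e_j$, multiplied by their rates, add up to $w_k^2G_{jk}$. The covariation formula therefore yields
$$
\mathrm{cov}\{s_j(X^1),D_j\}=E\int_0^\infty\sum_kw_k^2J_{jk}G_{jk}\,dt.\tag{7}
$$

*Step 4: entropy.* Let $\psi(x)=(1+x)\log(1+x)-x$. This function is convex, and $\psi(x)\ge x^2/3$ on $[-1,1]$. For $\eta>0$, the drift of $(e_k+\eta)\log(e_k+\eta)$ is the sum, over possible jumps $\Delta$ of $e_k$, of the rate times $(e_k+\eta)\psi\{\Delta/(e_k+\eta)\}$.

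Jumps in coordinate $j$ have total rate $w_j^2(1+m_j^1)$. Their average effect on $e_k$ is $G_{kj}/(1+m_j^1)$. By Jensen's inequality, (5) and the symmetry $G_{kj}=G_{jk}$, they contribute at least $w_j^2G_{jk}^2/\{6(e_k+\eta)\}$ to the drift. Integrate and let $\eta\downarrow0$. Since $D_k\log D_k=0$,
$$
E\int_0^\infty\sum_jw_j^2\frac{G_{jk}^2}{e_k}\,dt\le6\epsilon_k\log\frac1{\epsilon_k}.\tag{8}
$$
Here $0/0=0$, as (5) permits.

Multiply (7) by $w_j$ and sum over $j$. Factor each summand as
$$
(w_ke_k^{1/2}J_{jk})\,(w_jw_kG_{jk}e_k^{-1/2}).
$$
The Cauchy–Schwarz inequality, (6) and (8) complete the proof. ∎

For the second lemma, let $z$ have a positive affiliated mass function on a finite grid, and let $f$ be increasing with values in $[0,1]$. With $b=(b_1,\dots,b_d)$, define
$$
\bar f(b)=E(f\mid b),\qquad
\Delta_j=E(f\mid b,z_{\le j})-E(f\mid b,z_{<j}),\qquad
s_j(b)=\{E(\Delta_j^2\mid b)\}^{1/2}.
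$$
Then $\sum_js_j(b)^2=\mathrm{var}(f\mid b)$. Let $\Psi=(\bar f,s_1,\dots,s_d)$.

**Lemma 2.** *If $b\le b'$, then each of*
$$
\|\Psi(b')-\Psi(b)\|^2\qquad\text{and}\qquad\sum_{j:\,b_j<b_j'}\{s_j(b)^2+s_j(b')^2\}
$$
*is at most $\bar f(b')-\bar f(b)$.*

*Proof.* Generate $z$ given $b$, and $z'$ given $b'$, one coordinate at a time. Suppose $z_{<j}\le z'_{<j}$. If $b_j=b_j'$, F3 lets us couple the two conditional laws so that $z_j\le z_j'$. If $b_j<b_j'$, draw $z_j$ and $z_j'$ conditionally independently. They are still ordered, because they lie on opposite sides of $\xi_j$.

Thus $Y=f(z')-f(z)$ lies in $[0,1]$. Its martingale differences in the joint filtration are $\Delta_j'-\Delta_j$, so
$$
\{\bar f(b')-\bar f(b)\}^2+\sum_jE(\Delta_j'-\Delta_j)^2=E(Y^2)\le E(Y)=\bar f(b')-\bar f(b).
$$
The $j$th summand is at least $\{s_j(b')-s_j(b)\}^2$ by the triangle inequality. When $b_j<b_j'$, it equals $s_j(b)^2+s_j(b')^2$ by conditional independence. ∎

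### Proof of Theorem 1

Let $\bar\phi=E(\phi\mid b)$. It is increasing by F3, and $\mathrm{cov}(f,\phi)\ge\mathrm{cov}(\bar f,\bar\phi)$ by F1 and F2. It suffices to bound the latter covariance.

We may assume that $z$ lives on a finite grid. To see this, take nested generating partitions of each axis that include the thresholds, and replace $f$ by its cell means. By F2 and F3 the hypotheses persist. The function $\bar f$ is unchanged, and the variances converge to $\mathrm{var}(f)$. A subsequential limit of the resulting weights then satisfies (2) and (3).

Set $\lambda_j=\{Es_j(b)\}^2$.

*Proof of (2).* Couple the laws of $b$ given $b_j=0$ and given $b_j=1$ in order. The second bound of Lemma 2 gives
$$
E(s_j^2\mid b_j=0)+E(s_j^2\mid b_j=1)\le E(f\mid b_j=1)-E(f\mid b_j=0)=\frac{\mathrm{cov}(f,b_j)}{\mathrm{var}(b_j)}.
$$
The left side is at least $\lambda_j$, which proves the first inequality.

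Next,
$$
\mathrm{var}(f)=\mathrm{var}(\bar f)+\sum_jE(s_j^2)=E\|\Psi-E\Psi\|^2+\sum_j\lambda_j .
$$
Reveal $b_1,\dots,b_d$ in turn. Given $b_{<k}$, an ordered coupling, Jensen's inequality and Lemma 2 show that
$$
\|E(\Psi\mid b_{<k},b_k=1)-E(\Psi\mid b_{<k},b_k=0)\|^2\le E(f\mid b_{<k},b_k=1)-E(f\mid b_{<k},b_k=0).
$$
Multiply by $\mathrm{var}(b_k\mid b_{<k})$, take expectations and sum. This gives
$$
E\|\Psi-E\Psi\|^2\le\sum_kE\,\mathrm{cov}(f,b_k\mid b_{<k})\le\sum_k\mathrm{cov}(f,b_k)=\mathrm{cov}(f,h).
$$
The second inequality is F1, applied to the increasing functions $E(f\mid b_{<k})$ and $E(b_k\mid b_{<k})$. This proves (2).

*Proof of (3).* We may assume $A>0$, so that $\beta=E(1-\phi)\in(0,1]$. Let $P^1$ be the law of $b$, and let $P^0=(1-\bar\phi)P^1/\beta$. In the coupling of Lemma 1,
$$
\epsilon_j=\mathrm{cov}(b_j,\phi)/\beta,\qquad
K:=E\{\bar f(X^1)-\bar f(X^0)\}=\mathrm{cov}(\bar f,\bar\phi)/\beta .
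$$
By Lemma 2, both $\sum_jE\{s_j(X^1)-s_j(X^0)\}^2$ and $\sum_jE\{D_js_j(X^1)^2\}$ are at most $K$. Also
$$
\lambda_j^{1/2}\epsilon_j=E\{D_js_j(X^1)\}-\mathrm{cov}\{s_j(X^1),D_j\}.
$$
The Cauchy–Schwarz inequality and Lemma 1 now give, for all positive $w_j$,
$$
\sum_jw_j\lambda_j^{1/2}\epsilon_j\le\Big(K\sum_jw_j^2\epsilon_j\Big)^{1/2}+\Big(6K\sum_jw_j^2\epsilon_j\log\frac1{\epsilon_j}\Big)^{1/2}.
$$

Let $w_j\to\lambda_j^{1/2}$, and put $A'=\sum_j\lambda_j\epsilon_j=A/\beta$. Since $\sum_j\lambda_j\le1$, Jensen's inequality gives $\sum_j\lambda_j\epsilon_j\log(1/\epsilon_j)\le A'\log(1/A')$. Hence
$$
A'\le K\big[1+\{6\log(1/A')\}^{1/2}\big]^2\le7K\log(e/A')\le7K\log(e/A).
$$
Multiplying by $\beta$ proves (3). ∎

### Proof of Theorem 2

By enlarging $C$, we may assume that $m/d$ exceeds a large absolute constant.

*Step 1: quantiles.* Since $p_r\ge1/(4d)$, Chernoff's bound shows that
$$
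0.9p_r\le E(b_{jr})\le1.1p_r\quad\text{for all }j,r,
$$
except with probability $Cd\ell e^{-cm/d}$. Work on this event.

For bounded increasing $\phi$, let $\kappa(p)$ be its covariance with the indicator that $z_j$ exceeds its upper $p$ quantile. By F3, $\kappa$ is concave, and it vanishes at 0 and 1. For $p\le p'$ this gives $(1-p')\kappa(p)\le\kappa(p')\le(p'/p)\kappa(p)$. Consequently, for $r'\ge r$,
$$
\mathrm{cov}(\phi,b_{jr'})\ge0.45\,\mathrm{cov}(\phi,b_{jr}),\qquad
\mathrm{cov}(\phi,b_{j,r+1})\le2.5\,\mathrm{cov}(\phi,b_{jr}).\tag{9}
$$

*Step 2: variance.* Call a round *accurate* if all its estimates have error at most $\ell$. Suppose that all completed rounds were accurate. At the current levels, the count has variance at most
$$
2\sum_j\sum_{k:\,r_k\le r_j}\mathrm{cov}(b_{jr_j},b_{kr_k}).
$$
If $r_j=0$, the inner sum is at most $1.1dp_0\le1$.

If $r_j\ge1$, then $j$ advanced in round $r=r_j-1$, so $\mathrm{cov}(b_{jr},h_r)\le3\ell$. Since that round began, $j$ and every $k$ in the inner sum have moved by at most one level. By (9) and F1, the inner sum is at most $2.5^2\cdot3\ell<20\ell$. The variance is therefore at most $40d\ell$.

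The terms averaged in the next round are then bounded by $d/2$ and have second moment at most $20d\ell$. There are at least $cm/\ell$ of them. By Bernstein's inequality, an estimate errs by more than $\ell$ with probability at most $2e^{-cm/d}$. By induction and a union bound, all rounds are accurate with the stated probability. This proves the first part of (4).

*Step 3: signal.* An instrument frozen in round $r$ has $\mathrm{cov}(b_{jr},h_r)\ge\ell$. By (9), its covariance with the final count is at least $0.4\ell$. An instrument never frozen ends at level $R$ and has $\mathrm{var}(b_j)\ge1/5$.

Apply Theorem 1 at the final thresholds. By (2), the unfrozen instruments have total weight at most $5\,\mathrm{cov}(f,h)$. The frozen ones therefore have total weight at least $v-6\,\mathrm{cov}(f,h)$.

If $\mathrm{cov}(f,h)\ge v/12$, we are done. Otherwise the frozen weight is at least $v/2$. Taking $\phi=h/d$ in (3) gives $A\ge\ell v/(5d)$. Since $A/\log(e/A)$ is increasing and $\ell\ge1$,
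$$
\mathrm{cov}(f,h)\ge\frac{\ell v}{35\{\ell+\log(5/v)\}}\ge\frac v{35\log(14/v)}.\qquad∎
$$

### Proof of Theorem 3

(i) Model (1) gives, for bounded $a$,
$$
E\{\delta e^{\gamma_0y}a(y,x)\mid x\}=e^{-g(u)}E\{(1-\delta)a(y,x)\mid x\}.\tag{10}
$$
Condition on the first half and on all $x_i$ in the second half. The variables $M_{ii'}(\gamma_0)$ are independent and bounded by $e^B$. By (10) they have mean zero, because paired units share the same $u$. Hoeffding's inequality proves the claim.

(ii) Constants now depend only on $B$, and every $O_p$ bound is uniform in $n$, $d$ and the law. All errors are bounded, so we may assume that $n/(d\ell)$ exceeds any given constant depending on $B$ and $\alpha$.

Except with probability $Ce^{-cn}$, every stratum contains at least $cn$ nonrespondents in the first half and at least $cn$ pairs in the second. By Theorem 2, (4) then holds under every $P_u$, except with arbitrarily small probability. Condition on the first half and on the stratum labels, within these events.

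Take $f=E_u(y\mid z)$, which is increasing by Condition 2(b). In the stratum of Condition 3, (4) gives $\mathrm{cov}_u(y,h)\ge c$. In every stratum, the law of $z$ given $u$ has bounded density relative to its law under $P_u$. Hence $E(H_{ii'}^2)\le Cd\ell$.

For $t=\gamma-\gamma_0$, the identity $e^{ty}-1=t\int_0^1e^{ts}I\{y>s\}\,ds$ gives
$$
S(\gamma)-S(\gamma_0)=t\int_0^1e^{ts}T(s)\,ds.
$$
Here $T(s)$ is $S(\gamma_0)$ with each $e^{\gamma_0y}$ multiplied by $I\{y>s\}$. By (10), a pair in stratum $u$ contributes
$$
2\,\mathrm{pr}(\delta=0\mid u)^2e^{-g(u)}\,\mathrm{cov}_u(I\{y>s\},h)
$$
to $ET(s)$. This is nonnegative by Condition 2 and F1. It follows that $ET(s)\ge0$ and $\int_0^1ET(s)\,ds\ge cn$. Also $\mathrm{var}\{T(s)\}\le Cnd\ell$.

Since $|t|\le2B$, simultaneously for all $\gamma$,
$$
|S(\gamma)-S(\gamma_0)|\ge|t|\Big\{cn-C\int_0^1|T(s)-ET(s)|\,ds\Big\}=|t|\big[cn-O_p\{(nd\ell)^{1/2}\}\big].
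$$
The last bracket exceeds $cn/2$ with arbitrarily high probability. Both $S(\gamma_0)$ and $(\sum H_{ii'}^2)^{1/2}$ are $O_p\{(nd\ell)^{1/2}\}$, and $|S(\hat\gamma)|\le|S(\gamma_0)|$. Thus $\hat\gamma$ and all points of $\mathcal C_\alpha$ lie within $O_p\{(d\ell/n)^{1/2}\}$ of $\gamma_0$.

Finally, $\hat m_u(\gamma_0)$ is a ratio of bounded sample means whose denominator has expectation bounded away from zero. By (10), it equals $E_u(y)+O_p(n^{-1/2})$. Therefore $\hat\mu(\gamma_0)=\mu+O_p(n^{-1/2})$. The derivative of $\hat m_u$ is a weighted variance of numbers in $[0,1]$, so $|\hat\mu-\hat\mu(\gamma_0)|\le|\hat\gamma-\gamma_0|/4$. ∎

### Proof of Theorem 4

An estimator may ignore observations, so after decreasing $c$ it suffices to treat large $n$. Take $u$ constant and put $N=10n$.

**Lemma 3.** *Let $(\nu,F)$ be random, where $\nu$ is an admissible law for $z$ and $F$ is increasing with values in $\{0,1\}$. Given $(\nu,F)$, draw $z^{(1)},\dots,z^{(N)}$ independently from $\nu$. Suppose the unconditional law of $(z^{(i)},F(z^{(i)}))_{i\le N}$ is within total variation $2N^{-2}$ of that of independent copies of a pair $(z,\Phi)$, where $\Phi$ is binary and*
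$$
a=E(\Phi)\in[1/4,3/4],\qquad\mathrm{var}\{E(\Phi\mid z)\}\le\rho^2\le1 .
$$
*Then the conclusion of Theorem 4 holds with the bound $c\min\{1,1/(\rho n^{1/2})\}$.*

*Proof.* Put $\varphi=(F-a)/4$. For $\theta\in[1/2,5/8]$, let nonrespondents have $z\sim\nu$ and $y\mid z\sim\mathrm{Bernoulli}\{\theta+\varphi(z)\}$. Let the odds of response be
$$
\omega(y)=\{2\theta^y(1-\theta)^{1-y}\}^{-1}.
$$
This specifies a law obeying (1) with $\gamma_0=\log\{\theta/(1-\theta)\}$. Direct calculation gives $\mu=\theta/2+1/4+O(|\zeta|)$, where $\zeta=\int\varphi\,d\nu$.

By hypothesis, $E(\zeta^2)=E\{\varphi(z^{(1)})\varphi(z^{(2)})\}\le2N^{-2}$. So with probability tending to one, $|\zeta|\le n^{-3/4}$. On this event $\mathrm{var}_\nu(\varphi)\ge1/100$, and the law satisfies the required conditions.

The observed sample can be simulated from the pairs $(z^{(i)},F(z^{(i)}))$ without further knowledge of $(\nu,F)$. For each pair, draw $y$. Record a nonrespondent with probability $1/3$, record a respondent with probability $\omega(y)/3$, and otherwise discard the pair. This produces at least $n$ records except with probability $e^{-cn}$.

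The mixture law of the sample is therefore within $o(1)$ of $Q_\theta^{\otimes n}$, where $Q_\theta$ results from the same simulation applied to $(z,\Phi)$. Let $\bar\varphi=\{E(\Phi\mid z)-a\}/4$. On the events $\{\delta=0\}$, $\{\delta=1,y=1\}$ and $\{\delta=1,y=0\}$, the densities of $Q_\theta$ relative to the law of $z$ are respectively
$$
\frac12,\qquad\frac14\Big(1+\frac{\bar\varphi}\theta\Big),\qquad\frac14\Big(1-\frac{\bar\varphi}{1-\theta}\Big).
$$
Hence $\chi^2(Q_{1/2+\eta},Q_{1/2})\le C\eta^2\rho^2$.

Take $\eta$ to be a small multiple of $\min\{1,1/(\rho n^{1/2})\}$. The two mixtures are then within total variation $1/4$. Outside events of vanishing prior probability, both $\gamma_0$ and $\mu$ are separated by at least $\eta/4$. Le Cam's testing argument completes the proof. ∎

Taking $\nu$ uniform on $(0,1)^d$ and $F=I\{z_1>1/2\}$ gives the bound $cn^{-1/2}$. This settles (i) for $d\le C\log^2n$ and (ii) for $d\le C\log n$, for any fixed $C$.

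*Part (i).* We use a Poisson version of the random monotone formulas of Talagrand (1996) and Blum *et al.* (1998). Let $k=\lceil4\log_2N\rceil$, assume $d\ge20k^2$, and keep $\nu$ uniform.

Give each $k$-subset of $\{1,\dots,d\}$ an independent Poisson count with mean $2^k\log2/\binom dk$. Say that $z$ *covers* a set if $z_j>1/2$ for all $j$ in it. Let $F(z)$ indicate that $z$ covers some set with a positive count.

The prior mean of $F(z)$ is $\bar F=1-2^{-W}$, where $W$ is $2^k$ times the fraction of $k$-subsets covered by $z$. We have $E(W)=1$. For independent uniform $k$-subsets $T$ and $T'$,
$$
E(W^2)=E\,2^{|T\cap T'|}\le\sum_r\binom kr(k/d)^r\le e^{k^2/d}.
$$
Since $|\bar F-1/2|\le|W-1|$, it follows that $\|\bar F-1/2\|_2\le\min(1/4,Ck/d^{1/2})$.

The expected total count of the sets covered by both of two independent points is $2^{-k}\log2$. For every set covered by several sample points, give each point a fresh count. This changes some value of $F$ with probability at most $2N^22^{-k}\le2N^{-2}$, and it makes the pairs independent. Lemma 3 applies with $\rho\le C\log n/d^{1/2}$.

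*Part (ii).* Put $L=N^4$ and $\tau=28\log N/d$, and assume $\tau\le1$. Choose sets $T_1,\dots,T_L$ at random, including each index in each set independently with probability $1-e^{-\tau}$. Let $F(z)$ indicate that $z$ covers some $T_l$.

Given these sets, define $\nu$ from the following independent variables:

- $V$, with density proportional to $\sin^2(4\pi v)$ on $[1/4,1/2]$;
- standard exponential variables $\mathcal E_j$ and standard uniform variables $U_j$, for $j\le d$;
- switches $\sigma_l\sim\mathrm{Bernoulli}(1/L)$, for $l\le L$.

Let $X_j=1$ if $\mathcal E_j\le V$ or if $j\in T_l$ for some $l$ with $\sigma_l=1$, and let $X_j=0$ otherwise. Set $z_j=(X_j+U_j)/2$. This law has a positive density on $(0,1)^d$. It is associated, because $z$ is an increasing function of the independent variables $(V,-\mathcal E,U,\sigma)$ (Esary *et al.*, 1967).

Let $K=\sum_l\sigma_l$ and $\Phi=I\{K\ge1\}$, so that $E(\Phi)\in[1/2,3/4]$. The event $F(z)\ne\Phi$ requires some $T_l$ to lie inside $\{j:\mathcal E_j\le V\}$. Averaged over the sets, this has probability at most
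$$
L\{1-(1-e^{-\tau})/2\}^d\le Le^{-d\tau/4}=N^{-3}.
$$
Moreover, the probability that two of the $N$ draws turn on the same switch is at most $N^2/L=N^{-2}$. The sample is thus within total variation $2N^{-2}$ of independent copies of $(z,\Phi)$, each generated with its own random sets.

In such a copy, given $(V,K)$, the $X_j$ are independent with $\mathrm{pr}(X_j=0\mid V,K)=e^{-(V+\tau K)}$. So $z$ depends on $(V,K)$ only through $V'=V+\tau K$. Let $q_0$ and $q_1$ be the densities of $V'$ given $\Phi=0$ and $\Phi=1$. The square root of the density of $V$ is Lipschitz and compactly supported. Using this and the convexity of squared Hellinger distance,
$$
\mathrm{var}\{E(\Phi\mid z)\}\le\mathrm{var}\{E(\Phi\mid V')\}
\le C\int(q_1^{1/2}-q_0^{1/2})^2
\le C\tau^2E(K^2\mid K\ge1)\le C\tau^2 .
$$
Lemma 3 applies with $\rho\le C\log n/d$. ∎
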